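# A SHARP CONVERGENCE CRITERION FOR MULTI-DIMENSIONAL SUM-UP ROUNDING IN ELLIPTIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-Up Rounding (SUR) turns solutions of relaxed mixed-integer control problems into binary controls by visiting the cells of a grid one after another. Manns and Kirches proved its convergence for elliptic systems on nested, regularly shrinking grids that inherit their cell orderings. We replace these hypotheses by the condition that one explicit geometric quantity, the incoherence of the ordered grid, tends to zero. For arbitrary finite measurable partitions, this condition is necessary and sufficient for weak-* convergence of the rounding error along all sequences of relaxed controls. It implies convergence of states and objective values. Under a nondegeneracy assumption on the right-hand sides, it is also necessary for convergence with all continuous objectives. The proof rests on a two-sided estimate of the worst-case error for every grid and every integrable test function, with constants that depend only on the number of modes. For cells of equal volume, the condition is necessary even for convergence with fixed relaxed controls. This last statement fails for unequal volumes.

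**Key words.** Mixed-integer PDE-constrained optimization, sum-up rounding, cell orderings

**AMS subject classifications.** 49M20, 49J20, 90C11, 90C59

## 1. Introduction.

Fix a bounded domain $\Omega\subset\mathbb R^d$, an elliptic operator $A$, and right-hand sides $f_1,\dots,f_M$ with $M\ge2$. With the unit vectors $e_j\in\mathbb R^M$, the problem of interest is

$$\text{(BC)}\qquad \inf_{y,\omega}J(y)\quad\text{s.t.}\quad Ay=\sum_{j=1}^M\omega_jf_j,\quad \omega\in\{e_1,\dots,e_M\}\ \text{a.e.},$$

and its relaxation is

$$\text{(RC)}\qquad \min_{x,\alpha}J(x)\quad\text{s.t.}\quad Ax=\sum_{j=1}^M\alpha_jf_j,\quad \alpha\in\operatorname{conv}\{e_1,\dots,e_M\}\ \text{a.e.}$$

Measurable functions $\omega$ and $\alpha$ with these values are called *binary* and *relaxed controls*. We study the following scheme from [9].

**Algorithm 1.1.** For $n=1,2,\dots$:

1. Choose an ordered rounding grid $S^{(n)}$.
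2. Compute a relaxed control $\alpha^{(n)}$ that solves (RC) or a discretization of it.
3. Set $\omega^{(n)}=\mathrm{SUR}(\alpha^{(n)},S^{(n)})$ and $y^{(n)}=A^{-1}\sum_j\omega_j^{(n)}f_j$.

SUR was introduced by Sager [10] for controls on a time interval. Sager, Bock and Diehl [11] bounded its accumulated error by a multiple of the largest cell volume, and Kirches, Lenders and Manns [5] determined the best constant. In several dimensions, the order of the cells matters. The main result of Manns and Kirches [9, Theorem 4.7] states that $J(y^{(n)})$ converges to the relaxed value along weakly-* convergent subsequences of $(\alpha^{(n)})_n$ if the grids form an *order conserving domain dissection*. Such grids are nested, keep the descendants of each cell consecutive, and shrink with bounded eccentricity. The same hypothesis underlies the extensions to compact control-to-state maps [6] and to multibang regularizers [8]. Yu and Anitescu [13] use a two-level decomposition into rectangles, and non-uniform refinement is studied in [2].

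In sigma-delta quantization, errors are bounded by the variation of a test function along the scanning path, see Benedetto, Powell and Yılmaz [1], Wang [12], and recently Krahmer and Lupoli [7]. That summation by parts argument also gives a sufficient condition for SUR. We know of no earlier condition that is both necessary and sufficient.

**Contribution.** We assign to each ordered grid $S$ a number $\kappa(S)$, its *incoherence* (Definition 4.1), and prove the following.

- For every grid and every $g\in L^1(\Omega)$, an explicit seminorm of $g$ determines the worst-case error of SUR tested against $g$, up to a factor $O(\log M)$ (Theorem 4.4).
- The rounding error tends to zero weakly-* for all sequences of relaxed controls if and only if $\kappa(S^{(n)})\to0$ (Theorem 4.5). If each grid has cells of equal volume and the condition fails, one fixed control already causes divergence (Theorem 4.8).
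- If $\kappa(S^{(n)})\to0$, the conclusion of [9, Theorem 4.7] holds. Otherwise it fails for some convex objective and exact solutions of (RC), provided that the $f_j$ all coincide only on a null set (Theorem 4.9).
- The criterion covers order conserving dissections. After sorting the cells, it also covers every sequence of partitions whose cell averages converge in $L^1$ (Proposition 4.7). On any other sequence, no cellwise constant rounding can converge for all controls (Lemma 4.6).

No nestedness, shape regularity or comparability of cell volumes is assumed in the criterion. Unequal volumes are the main difficulty, because the error made on a large cell can be carried through many small cells and released far away. We handle this with a structure result for the trajectories of SUR (Proposition 2.3). Our analysis is therefore specific to SUR, whereas that of [9] applies to any rounding method with a small accumulated error.

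**Structure of the remainder.** Section 2 describes the trajectories of SUR, and Section 3 fixes the PDE setting. Section 4 contains the error estimate, the criterion and the main theorem. Section 5 returns to (BC) and (RC). Examples follow in Section 6 and concluding remarks in Section 7.

**Notation.** We write $\lambda$ for Lebesgue measure, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_1$ for the $L^1(\Omega)$-norm. Further, $D=\operatorname{diam}\Omega$, $\mathrm{id}(s)=s$ and $t_+=\max\{t,0\}$. Integrals extend over $\Omega$ unless indicated otherwise. A subscript $n$ on a grid-dependent quantity refers to the grid $S^{(n)}$.

## 2. How does SUR store its error?

A *grid* is an ordered partition $S=(S_1,\dots,S_N)$ of $\Omega$ into measurable cells of volumes $v_i>0$. We set $v_{\max}=\max_iv_i$. The mean of a function $g$ on $S_i$ is $\bar g_i$, and $Pg=\sum_i\bar g_i\chi_{S_i}$.

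**Definition 2.1** (SUR, [9, 10]). *Let $\alpha$ be a relaxed control and $\Phi_0=0\in\mathbb R^M$. For $i=1,\dots,N$, let*
$$\gamma_i=\Phi_{i-1}+v_i\bar\alpha_i,\qquad r_i\in\arg\max_j\gamma_{i,j},\qquad \Phi_i=\gamma_i-v_ie_{r_i}.$$
*Then $\omega=\mathrm{SUR}(\alpha,S)$ equals $e_{r_i}$ on $S_i$, and $\phi=\alpha-\omega$ is the rounding error.*

Ties are broken by any fixed rule that depends on $\alpha$ only through its cell means. Note that $\Phi_i-\Phi_{i-1}=\int_{S_i}\phi$ and $\sum_j\Phi_{i,j}=0$.

Our lower bounds use *two-mode controls* $\alpha=ae_j+(1-a)e_l$, where $j\ne l$ and $a:\Omega\to[0,1]$. For these, induction shows that $\gamma_{i,j}+\gamma_{i,l}=v_i$ and that all other entries of $\gamma_i$ vanish. Hence only $j$ and $l$ are selected, and $\phi=\phi_j(e_j-e_l)$. The numbers $z_i=\Phi_{i,j}$ satisfy

$$z_i=\begin{cases}z_{i-1}+v_i\bar a_i&\text{if }z_{i-1}+v_i\bar a_i<v_i/2,\\ z_{i-1}+v_i\bar a_i-v_i&\text{if }z_{i-1}+v_i\bar a_i>v_i/2.\end{cases}\tag{2.1}$$

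We say that the cell is rounded down or up, respectively. Equality is a tie.

**Definition 2.2.** *A nonnegative sequence $u=(u_0,\dots,u_N)$ is a **sawtooth** if $u_0=0$ and*
$$u_{i-1}-v_i\le u_i\le\max\{u_{i-1},v_i\}\qquad(1\le i\le N).$$

A sawtooth can thus increase only to a height of at most the current cell volume. The next two propositions show that these sequences describe the behavior of SUR. Tracking the $k$ largest entries is a familiar device for greedy cup games [3]. Here we use it to obtain an exact decomposition.

**Proposition 2.3.** *Let $\beta_k=1/k$ for $1\le k\le M-2$ and $\beta_{M-1}=M/(M-1)$. For every grid, every relaxed control and every $j$, there are sawtooth sequences $u^1,\dots,u^{M-1}$ with*
$$\max_l\Phi_{i,l}-\Phi_{i,j}=\sum_{k=1}^{M-1}\beta_ku_i^k\qquad(0\le i\le N).$$

*Proof.* For $\xi\in\mathbb R^M$ with sorted entries $\xi_{(1)}\ge\dots\ge\xi_{(M)}$ and $0\le k\le M-1$, define
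$$t_k(\xi)=\max\{\xi_j,\xi_{(k+1)}\},\qquad F_k(\xi)=\sum_l(\xi_l-t_k(\xi))_+ .$$
Then $t_0=\xi_{(1)}$, $t_{M-1}=\xi_j$ and $F_0=0$. Every number strictly between $t_k$ and $t_{k-1}$ is exceeded by exactly $k$ entries. Hence $F_k-F_{k-1}=k(t_{k-1}-t_k)$, and
$$\xi_{(1)}-\xi_j=\sum_{k=1}^{M-1}\frac{F_k-F_{k-1}}k=\sum_{k=1}^{M-1}\beta_k\frac{F_k(\xi)}{k+1}.$$

It remains to show that $u_i^k=F_k(\Phi_i)/(k+1)$ is a sawtooth. Fix $i$ and $k$, drop these subscripts, and write $\xi=\Phi_{i-1}$ and $\xi'=\Phi_i=\gamma-ve_r$. The function $t$ is nondecreasing in each entry and commutes with adding a constant to all entries. The sets
$$L=\{l:\xi_l>t(\xi)\},\qquad L'=\{l:\xi_l'>t(\xi')\}$$
have at most $k$ elements. Since $t(\xi')\le t(\xi)+v$ and $\sum_L\xi'_l\ge\sum_L\xi_l-v$, we have
$$F(\xi')\ge\sum_{l\in L}(\xi_l'-t(\xi'))\ge F(\xi)-(k+1)v .$$

For the upper bound, suppose first that $r\notin L'$. Then $\xi_l'\le\gamma_r=\xi_r'+v\le t(\xi')+v$ for all $l$, so $F(\xi')\le kv$.

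If $r\in L'$, then $r\ne j$ and $\xi_r'>\xi'_{(k+1)}$. Raising entry $r$ of $\xi'$ therefore leaves $t$ unchanged, which gives $t(\xi')=t(\gamma)\ge t(\xi)$. Moreover, $\sum_{L'}\xi_l'\le\sum_{L'}\xi_l$, because these entries gain at most $v$ in total and lose $v$. Thus
$$F(\xi')\le\sum_{l\in L'}(\xi_l-t(\xi))\le F(\xi).\qquad∎$$

**Proposition 2.4.** *Let $u$ be a sawtooth, $0<\theta<1/2$ and $j\ne l$. There is a cellwise constant two-mode control with modes $j,l$ for which $z_i=\theta u_i$ for all $i$.*

*Proof.* Set $z=\theta u$. If $z_i>z_{i-1}$, then $u_i\le v_i$, and we choose $\bar a_i=(z_i-z_{i-1})/v_i\in[0,\theta]$. This gives $z_{i-1}+v_i\bar a_i=z_i<v_i/2$. Otherwise we choose $\bar a_i=1+(z_i-z_{i-1})/v_i\in[1-\theta,1]$, which gives $z_{i-1}+v_i\bar a_i=z_i+v_i>v_i/2$. In both cases (2.1) holds. ∎

## 3. The elliptic state equation.

We work in the setting of [9].

**Assumption 3.1.** *The Hilbert space $V$ is compactly and densely embedded in $L^2(\Omega)$, the operator $A:V\to V^*$ is a linear isomorphism, and $f_1,\dots,f_M\in L^2(\Omega)$.*

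For $\alpha\in L^\infty(\Omega,\mathbb R^M)$, let $x(\alpha)=A^{-1}\sum_j\alpha_jf_j$. We recall the compactness argument of [9, Theorem 3.2].

**Lemma 3.2.** *Under Assumption 3.1, the linear map $x(\cdot)$ takes weakly-\* convergent sequences to norm convergent sequences in $V$. The set $K$ of states of relaxed controls is compact in $V$.*

*Proof.* If $\alpha^{(n)}\rightharpoonup^*\alpha$, the right-hand sides converge weakly in $L^2(\Omega)$. They converge strongly in $V^*$ because $L^2(\Omega)\hookrightarrow V^*$ is compact. The second claim follows since the relaxed controls form a weakly-* sequentially compact set. ∎

## 4. SUR on arbitrary ordered grids.

Subsection 4.1 determines the worst-case error on a single grid. Subsection 4.2 turns this into a criterion for sequences of grids, which Subsection 4.3 applies to Algorithm 1.1.

### 4.1. A two-sided error estimate.

A *block* is a set $I=\{b,\dots,b'\}$ of consecutive cell indices.

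**Definition 4.1.** *For an integrable scalar or vector-valued function $g$ and a block $I$ with first index $b$, let*
$$q_I(g)=\max\Big\{\sum_{i\in I}\mu_i|\bar g_i-\bar g_b|\ :\ 0\le\mu_i\le v_i,\ \sum_{i\in I}\mu_i\le v_b\Big\}.$$
*Let $Q(g)$ be the maximum of $\sum_Iq_I(g)$ over all families of disjoint blocks, and set*
$$R(g)=\max_iv_i|\bar g_i|,\qquad \Gamma(g)=\|g-Pg\|_1+Q(g)+R(g).$$
*The **resolution** and the **incoherence** of $S$ are*
$$\delta(S)=\|\mathrm{id}-P\,\mathrm{id}\|_1,\qquad \kappa(S)=\delta(S)+Q(\mathrm{id}).$$

The cell means of $\mathrm{id}$ are the barycenters. So $q_I(\mathrm{id})$ is the largest cost of transporting the volume of the first cell of $I$ into the cells of $I$ without overfilling any of them. We also use the variation along the ordering,
$$T(g)=\sum_{i<N}|\bar g_{i+1}-\bar g_i|.$$

**Lemma 4.2.** *$Q$ and $\Gamma$ are seminorms with $Q(g)\le\|g\|_1$ and $\Gamma(g)\le4\|g\|_1$. Moreover,*
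$$\tfrac12\big(\min_iv_i\big)\,T(g)\le Q(g)\le v_{\max}T(g).\tag{4.1}$$

*Proof.* Sums and maxima of seminorms are seminorms. The norm bounds follow from $\|Pg\|_1\le\|g\|_1$ and
$$\sum_{i\in I\setminus\{b\}}\mu_i(|\bar g_i|+|\bar g_b|)\le\sum_{i\in I}v_i|\bar g_i|.$$
The upper bound in (4.1) follows from the triangle inequality within each block. For the lower bound, take the blocks $\{i,i+1\}$, once with all odd $i$ and once with all even $i$. ∎

For scalar $g$, put $\langle u,g\rangle=\sum_i(u_i-u_{i-1})\bar g_i$. Let $W(g)$ be the supremum of $|\langle u,g\rangle|$ over all sawtooth sequences $u$.

**Lemma 4.3.** *For $g\in L^1(\Omega)$,*
$$\max\{Q(g)/2,\,R(g)\}\le W(g)\le2Q(g)+R(g).$$

*Proof.* The sawtooth that jumps from $0$ to $v_i$ at index $i$ and then stays constant shows that $R\le W$.

Next, take disjoint blocks and masses $\mu_i$ that attain $Q(g)$, and let $\sigma\in\{\pm1\}$. In a block $I$ with first index $b$, set $\mu_i^\sigma=\mu_i$ if $\sigma(\bar g_b-\bar g_i)>0$, and $\mu_i^\sigma=0$ otherwise. Define
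$$u_i^\sigma=\sum_{i'\in I,\ i'>i}\mu_{i'}^\sigma\qquad(i\in I),$$
and $u_i^\sigma=0$ outside the blocks. Both sequences are sawtooth sequences, and $\langle u^{+1},g\rangle-\langle u^{-1},g\rangle=Q(g)$. Hence $Q\le2W$.

For the upper bound, let $u\ne0$ be a sawtooth, and let $b_1<\dots<b_m$ be the indices at which it strictly increases. Then
$$u_{b_k-1}<u_{b_k}\le v_{b_k}.\tag{4.2}$$
Set $b_{m+1}=N+1$. Write $u=\sum_kw^k$, where $w^k$ equals $u$ for $b_k\le i<b_{k+1}$ and vanishes elsewhere. The increments of $w^k$ are supported in the block $I_k=\{b_k,\dots,\min\{b_{k+1},N\}\}$. The first increment is $u_{b_k}\le v_{b_k}$. The others have the form $-\mu_i$ with $0\le\mu_i\le v_i$, where the case $i=b_{k+1}$ uses (4.2).

For $k<m$, these $\mu_i$ sum to $u_{b_k}$, so $|\langle w^k,g\rangle|\le q_{I_k}(g)$. For $k=m$, they sum to $u_{b_m}-u_N$, which leaves an additional term $u_N|\bar g_{b_m}|\le R(g)$. The blocks with odd $k$ are disjoint, and so are those with even $k$. Summing over $k$ proves the claim. ∎

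**Theorem 4.4.** *Let $C_M=4(2+\ln M)$. For every grid, every $g\in L^1(\Omega)$ and every $j$,*
$$\frac1{10}\Gamma(g)\le\sup_\alpha\Big|\int g\,\phi_j\Big|\le C_M\Gamma(g),$$
*where $\alpha$ ranges over the relaxed controls. For each $l\ne j$, the lower bound remains valid if $\alpha$ is restricted to two-mode controls with modes $j,l$.*

*Proof.* We start from
$$\int g\phi_j=\int(g-Pg)\phi_j+\sum_i(\Phi_{i,j}-\Phi_{i-1,j})\bar g_i.\tag{4.3}$$
The first term has modulus at most $\|g-Pg\|_1$. Put $w_{i,j}=\max_l\Phi_{i,l}-\Phi_{i,j}$. Since the entries of $\Phi_i$ sum to zero,
$$\Phi_{i,j}=\frac1M\sum_lw_{i,l}-w_{i,j}.$$
By Proposition 2.3, the second term in (4.3) has modulus at most $2W(g)\sum_k\beta_k$. As $\sum_k\beta_k=1+\sum_{k<M}1/k\le2+\ln M$, Lemma 4.3 gives the upper bound.

Let $E$ denote the supremum over two-mode controls. The first term in (4.3) vanishes for cellwise constant controls. Letting $\theta\uparrow1/2$ in Proposition 2.4 shows that these controls alone give
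$$E\ge W(g)/2\ge\max\{Q(g)/4,\,R(g)/2\}.\tag{4.4}$$
Finally, let $a=\chi_{\{g>Pg\}}$. The two-mode controls defined by $a$ and $Pa$ have the same rounding. Their tested errors differ by
$$\int g(a-Pa)=\int(g-Pg)a=\tfrac12\|g-Pg\|_1 .$$
Hence $E\ge\|g-Pg\|_1/4$. Altogether, $\Gamma(g)\le4E+4E+2E$. ∎

The logarithmic growth of $C_M$ is unavoidable, by the standard example for the accumulated error (cf. [3, 5]). Take $M-1$ cells of volume $v$ and $g\equiv1$, so that $\Gamma(g)=v$. On each cell, distribute $\alpha$ evenly among the modes not yet selected. The mode that is never selected ends with the error $v\sum_{k=2}^M1/k$.

### 4.2. The convergence criterion.

From now on, $(S^{(n)})_n$ is an arbitrary sequence of grids.

**Theorem 4.5.** *The following statements are equivalent.*

1. *$\kappa(S^{(n)})\to0$.*
2. *For every sequence of relaxed controls, the errors $\phi^{(n)}=\alpha^{(n)}-\mathrm{SUR}(\alpha^{(n)},S^{(n)})$ tend to zero weakly-\* in $L^\infty(\Omega,\mathbb R^M)$.*
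3. *$\Gamma_n(g)\to0$ for all $g\in L^1(\Omega)$.*

*Proof.* Statements 2 and 3 are equivalent by Theorem 4.4. Statement 3 implies statement 1 because $\kappa\le\sum_{k=1}^d\Gamma(s\mapsto s_k)$.

Assume statement 1. The part of a cell at distance at least $\rho$ from its barycenter has measure at most $\delta/\rho$. Thus $v_{\max}\le(2\rho)^d+\delta/\rho$ for all $\rho>0$, which shows that
$$\delta_n\to0\quad\Longrightarrow\quad v_{\max,n}\to0.\tag{4.5}$$
Let $g$ be bounded and $L$-Lipschitz on $\mathbb R^d$. The cellwise constant function $\hat g=g\circ(P\,\mathrm{id})$ satisfies $\|g-\hat g\|_1\le L\delta$ and $Q(\hat g)\le LQ(\mathrm{id})$. By Lemma 4.2,
$$\Gamma(g)\le4\|g-\hat g\|_1+\Gamma(\hat g)\le4L\kappa+v_{\max}\sup|g|.$$
Hence $\Gamma_n(g)\to0$. Such functions are dense in $L^1(\Omega)$, and $\Gamma_n\le4\|\cdot\|_1$, so statement 3 follows. ∎

The part $\delta$ of the incoherence does not depend on the ordering. It is an obstruction for every cellwise constant rounding method.

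**Lemma 4.6.** *We have $\delta_n\to0$ if and only if $P_ng\to g$ in $L^1(\Omega)$ for all $g\in L^1(\Omega)$. If this fails, there is a measurable $B\subset\Omega$ such that no sequence of $\{0,1\}$-valued functions $w_n=P_nw_n$ converges weakly-\* to $\chi_B$.*

*Proof.* For Lipschitz $g$ and $\hat g$ as above, $\|g-Pg\|_1\le2\|g-\hat g\|_1\le2L\delta$. Density gives one implication, and the coordinate functions give the other.

If the condition fails, density of simple functions yields a set $B$ with $P_n\chi_B\not\to\chi_B$. Convergence $w_n\rightharpoonup^*\chi_B$ would imply
$$\|\chi_B-P_n\chi_B\|_1\le2\|w_n-\chi_B\|_1=2\int(w_n-\chi_B)(1-2\chi_B)\to0,$$
a contradiction. ∎

The next result makes the criterion easy to check. Its third part uses the classical strip construction of short tours [4].

**Proposition 4.7.**

1. *Suppose that the ratio of the largest to the smallest cell volume of $S^{(n)}$ is bounded in $n$. Then $\kappa_n\to0$ if and only if $\delta_n\to0$ and the mean step length $T_n(\mathrm{id})/N_n$ tends to zero.*
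2. *Suppose that for all $m<n$, each cell of $S^{(m)}$ is a union of consecutive cells of $S^{(n)}$. Then $\kappa_n\to0$ if and only if $\delta_n\to0$.*
3. *The cells of any grid can be reordered so that $\kappa\le3\delta+Cv_{\max}^{1/d}$, where $C$ depends only on $d$ and $D$. In particular, orderings with $\kappa_n\to0$ exist if and only if $\delta_n\to0$.*

*Proof.* The first claim follows from (4.1), since all cell volumes are comparable to $\lambda(\Omega)/N_n$. For the other two, Lemma 4.2 gives
$$\kappa\le3\|\mathrm{id}-\zeta\|_1+v_{\max}T(\zeta)\tag{4.6}$$
for every cellwise constant $\zeta:\Omega\to\mathbb R^d$.

In the second claim, assume $\delta_n\to0$ and take $\zeta=P_m\mathrm{id}$ for fixed $m$. Then $T_n(\zeta)\le N_mD$ for $n>m$. By (4.5) and (4.6), $\limsup_n\kappa_n\le3\delta_m$, and we let $m\to\infty$. The converse follows from $\delta\le\kappa$.

For the third claim, enclose $\Omega$ in a closed cube of side $D$. Divide it into $k^d$ congruent boxes, where $k=\lceil Dv_{\max}^{-1/d}\rceil\le2Dv_{\max}^{-1/d}$. Assign each cell to a box containing its barycenter, and sort the cells by the lexicographic order of the boxes. On each cell, let $\zeta$ be the center of its box. Then
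$$\|\mathrm{id}-\zeta\|_1\le\delta+\sqrt d\,D\lambda(\Omega)/k .$$
The path through all box centers consists of $k^{d-1}$ rows of length at most $D$, joined by steps of length at most $\sqrt dD$. Hence $T(\zeta)\le(1+\sqrt d)Dk^{d-1}$. The claim follows from (4.6) and (4.5). ∎

The hypothesis of part 2 is the order conservation used in the proof of [9, Lemma 4.4]. Regularly shrinking cells have diameters tending to zero, so order conserving domain dissections satisfy $\kappa_n\to0$. By part 1, so do row-by-row orderings of increasingly fine uniform grids on a cube, which are not order conserving for $d\ge2$.

In Theorem 4.5, the controls may vary with $n$, as they do in Algorithm 1.1. For equal cell volumes, we can condense them into a single control by a Baire category argument. This gives a converse for the fixed-control result [9, Theorem 4.5].

**Theorem 4.8.** *Suppose that for each $n$, all cells of $S^{(n)}$ have the same volume. Then $\mathrm{SUR}(\alpha,S^{(n)})\rightharpoonup^*\alpha$ for every relaxed control $\alpha$ if and only if $\kappa_n\to0$. If $\kappa_n\not\to0$, convergence fails for some $\alpha=ae_1+(1-a)e_2$ with $a:\Omega\to\{0,\frac12,1\}$.*

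*Proof.* Sufficiency follows from Theorem 4.5. Let $\kappa_n\not\to0$. If $\delta_n\not\to0$, take $a=\chi_B$ from Lemma 4.6. We may thus assume that $\delta_n\to0$, so that the common cell volume $v$ tends to zero. By (4.1), after passing to a subsequence, there are a coordinate function $g$ and $c>0$ with $vT_n(g)\ge c$ for all $n$.

The $\{0,\frac12,1\}$-valued functions form a closed subset $Y$ of $L^1(\Omega)$. On $Y$ we have $\lambda(\{a\ne\frac12\})=2\|a-\frac12\|_1$. Hence
$$U=\{a\in Y:\lambda(\{a\ne\tfrac12\})<c/(4D)\}$$
is nonempty and open in $Y$. Let $O_n$ consist of those $a\in U$ for which (2.1) has no tie on $S^{(n)}$ and $\int g\phi_1>c/20$. In the absence of ties, the rounding is locally constant in $a$, so $O_n$ is open.

We show that $\operatorname{dist}(a,O_n)\to0$ for every $a\in U$. Then each $\bigcup_{n\ge m}O_n$ is open and dense in $U$. Baire's theorem yields a function that lies in infinitely many $O_n$, which proves the claim.

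Fix $a\in U$ and $\theta\in[\frac14,\frac12)$. On each cell, round $P_na$ to a nearest value in $\{0,\frac12,1\}$. The result $\tilde a$ satisfies $\|\tilde a-a\|_1\le2\|P_na-a\|_1\to0$, so $\tilde a\in U$ for large $n$. Let $i_1<i_2<\dots$ be the indices of the cells on which $\tilde a=\frac12$. There are fewer than $c/(4Dv)$ other cells. Deleting one entry from $(\bar g_i)_i$ reduces its variation by at most $2D$, and therefore
$$v\sum_k|\bar g_{i_{k+1}}-\bar g_{i_k}|\ge c/2 .$$
Either the pairs $(i_k,i_{k+1})$ with odd $k$ or those with even $k$ contribute at least $c/4$. We keep that family of pairs. At most two of the $i_k$ remain unpaired, and we replace $\tilde a$ by $0$ on their cells.

For each pair $(i,i')$, change the value $\frac12$ to $0$ or $1$ on a fraction $1-2\theta$ of both cells. Do this so that the two means become $(\theta,1-\theta)$ if $\bar g_i\ge\bar g_{i'}$, and $(1-\theta,\theta)$ otherwise. The resulting function $a'\in Y$ satisfies
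$$\|a'-a\|_1\le2\|P_na-a\|_1+v+(\tfrac12-\theta)\lambda(\Omega).\tag{4.7}$$

Now apply (2.1) to $a'$. On the first cell of a pair, $z$ moves from $0$ to $\theta v$ or $-\theta v$, respectively. Cells with value $0$ or $1$ leave $z$ unchanged, because $|z|<v/2$. On the second cell of the pair, $z$ returns to $0$. No tie occurs, and (4.3) gives
$$\int g\phi_1\ge\theta c/4-\delta_n>c/20$$
for large $n$. By (4.7), $a'$ is arbitrarily close to $a$ if $\theta$ is close to $\frac12$ and $n$ is large. It then belongs to $U$, and hence to $O_n$. ∎

Example 6.2 shows that the volume hypothesis cannot be dropped from Theorem 4.8.

### 4.3. Consequences for the algorithm.

We now obtain the main result, which again holds for arbitrary grids.

**Theorem 4.9** (Characterization of convergence of Algorithm 1.1). *Let Assumption 3.1 hold, and let $(S^{(n)})_n$ be any sequence of grids.*

1. *Suppose that $\kappa(S^{(n)})\to0$ and that $J:V\to\mathbb R$ is continuous. Then, uniformly over all choices of relaxed controls $\alpha^{(n)}$,*
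$$\|y^{(n)}-x(\alpha^{(n)})\|_V\to0\quad\text{and}\quad J(y^{(n)})-J(x(\alpha^{(n)}))\to0 .$$
*In particular, $\alpha^{(n_k)}\rightharpoonup^*\alpha^*$ implies $y^{(n_k)}\to x(\alpha^*)$ and $J(y^{(n_k)})\to J(x(\alpha^*))$.*

2. *Suppose that $\kappa(S^{(n)})\not\to0$ and that $f_1(s),\dots,f_M(s)$ are not all equal for a.e. $s\in\Omega$. Then there are a convex continuous $J$ and global minimizers $\alpha^{(n)}\rightharpoonup^*\alpha^*$ of (RC) such that*
$$\limsup_nJ(y^{(n)})>J(x(\alpha^*))=\min\mathrm{(RC)}.$$

*Proof.* In part 1, Theorem 4.5 and Lemma 3.2 give $x(\alpha^{(n)})-y^{(n)}=x(\phi^{(n)})\to0$ for every sequence of relaxed controls. Applying this to controls that nearly maximize the error gives uniformity. Both states lie in the compact set $K$, on which $J$ is uniformly continuous. The last assertion follows from Lemma 3.2.

For part 2, consider $X=\{g\in L^1(\Omega):\Gamma_n(g)\to0\}$. This is a closed subspace by Lemma 4.2, and it is proper by Theorem 4.5. The products $(f_j-f_l)p$ with $p\in V$ span a dense subspace of $L^1(\Omega)$. Indeed, if $\psi\in L^\infty(\Omega)$ annihilates them, density of $V$ in $L^2(\Omega)$ gives $\psi(f_j-f_l)=0$ for all $j,l$, and so $\psi=0$. Hence some $g=(f_j-f_l)p$ lies outside $X$.

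Theorem 4.4 provides two-mode controls $\alpha^{(n)}$ with
$$\big|\langle A(x(\alpha^{(n)})-y^{(n)}),p\rangle_{V^*,V}\big|=\Big|\int g\phi_j^{(n)}\Big|\ge\Gamma_n(g)/20 .$$
Thus there are $\varepsilon>0$, a relaxed control $\alpha^*$ and a subsequence along which
$$\|x(\alpha^{(n)})-y^{(n)}\|_V\ge3\varepsilon,\qquad\alpha^{(n)}\rightharpoonup^*\alpha^*,\qquad\|x(\alpha^{(n)})-x(\alpha^*)\|_V\le\varepsilon .$$
For the other indices, replace $\alpha^{(n)}$ by $\alpha^*$. Define
$$J(x)=\big(\|x-x(\alpha^*)\|_V-\varepsilon\big)_+ .$$
Then $\alpha^*$ and all $\alpha^{(n)}$ minimize (RC) with value zero, whereas $J(y^{(n)})\ge\varepsilon$ along the subsequence. ∎

For equal cell volumes and $f_1\ne f_2$ a.e., the failure already occurs for a tracking objective and a constant sequence of minimizers. Take $\alpha$ from Theorem 4.8 and $J(x)=\|x-x(\alpha)\|_{L^2}^2$. A subsequence of $(\phi_1^{(n)})_n$ has a weak-* limit $\psi\ne0$. Along it, $J(y^{(n)})\to\|A^{-1}((f_1-f_2)\psi)\|_{L^2}^2>0$.

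## 5. Approximating (RC) by feasible points of (BC).

Theorem 4.4 also determines the worst-case state error on each individual grid, up to constants.

**Theorem 5.1.** *Let Assumption 3.1 hold. For a grid $S$, set*
$$G(S)=\max_{j,l}\ \sup_{\|p\|_V\le1}\Gamma\big((f_j-f_l)p\big).$$
*Then*
$$\frac{G(S)}{10\|A\|}\le\sup_\alpha\|x(\alpha)-x(\mathrm{SUR}(\alpha,S))\|_V\le(M-1)C_M\|A^{-1}\|\,G(S).$$

*Proof.* Since $\sum_j\phi_j=0$,
$$\langle Ax(\phi),p\rangle_{V^*,V}=\sum_{j=2}^M\int(f_j-f_1)p\,\phi_j .$$
For a two-mode control, this equals $\int(f_j-f_l)p\,\phi_j$. Apply both bounds of Theorem 4.4 and take the supremum over $p$. ∎

**Corollary 5.2.** *Let Assumption 3.1 hold and let $J$ be continuous. Take any partitions with $\delta_n\to0$, for instance with cell diameters tending to zero uniformly, and order them as in part 3 of Proposition 4.7. If $(\alpha^{(n)})_n$ is a minimizing sequence for (RC), then*
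$$J(y^{(n)})\to\min\mathrm{(RC)}=\inf\mathrm{(BC)}.$$

*Proof.* The minimum exists because $K$ is compact. Theorem 4.9 gives the limit, and the equality follows from $\min\mathrm{(RC)}\le\inf\mathrm{(BC)}\le J(y^{(n)})$. ∎

## 6. Examples.

The first two examples show the effect of unequal volumes. In both, $n$ is even and $\Omega=(0,1)$ is divided into intervals $B_1,\dots,B_n$ of length $1/n$, numbered from left to right. Their *alternating order* is $B_1,B_{n/2+1},B_2,B_{n/2+2},\dots,B_n$, similar to [9, Example 4.6].

**Example 6.1** (Short steps do not suffice). Let the left half of each $B_k$ be one large cell, and divide its right half into $n$ small cells. Visit the large cells in alternating order. Between two of them, visit one unused small cell from each intervening interval, in the direction of travel. This uses at most $n-1$ small cells per interval. Finally, visit all remaining cells from right to left.

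All cell diameters and all distances between consecutive barycenters are at most $2/n$. However, for $k\le n/2$, the block from the large cell of $B_k$ to that of $B_{n/2+k}$ has $q_I(\mathrm{id})\ge1/(4n)$. These blocks are disjoint, so $\kappa_n\ge1/8$.

**Example 6.2** (Fixed controls need not detect incoherence). Let $M=2$, $v=1/(3n)$ and $\sigma=v/n$. The middle third of each $B_k$ is one cell, and each outer third consists of $n$ cells of length $\sigma$. Visit the intervals in alternating order, each from left to right. Pairing the middle cells as above gives $\kappa_n\ge1/12$. We show that SUR nevertheless converges for every fixed $\alpha=(a,1-a)$.

By (2.1), $z_i\in[z_{i-1},v_i/2]$ after rounding down and $z_i\in[-v_i/2,z_{i-1}]$ after rounding up. Hence $|z_i|\le v/2$ throughout. It also follows that an outer third on which $a$ has mean $m$ maps

$$\begin{aligned}z\le\sigma/2\quad&\text{into}\quad[\min\{z+vm,-\sigma/2\},\ \sigma/2],\\ z\ge-\sigma/2\quad&\text{into}\quad[-\sigma/2,\ \max\{z-v+vm,\sigma/2\}].\end{aligned}\tag{6.1}$$

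Consider an interval $B_k$ with means $m_1,m_2,m_3$ on its thirds, and put $\eta_k=\sigma+v\max_{r,r'}|m_r-m_{r'}|$. Let $z$ be the value on entering $B_k$, and let $z',z'',z'''$ be the values after each third. By symmetry, assume $z\le0$. We claim that $z'''\in[z-\eta_k,\eta_k]$.

- If the middle cell is rounded up, then $vm_2\ge(v-\sigma)/2$ and $-v/2\le z''\le\sigma/2$. By (6.1), $|z'''|\le\eta_k$.
- If it is rounded down and $z''\le0$, then $z''\ge z'\ge z-\sigma/2$. By (6.1), $z-\sigma/2\le z'''\le\sigma/2$.
- If it is rounded down and $z''>0$, we use $z''=z'+vm_2\le v/2$ and $z'\ge\min\{vm_1-v/2,-\sigma/2\}$. These give $m_1+m_2\le1$ or $vm_2\le(v+\sigma)/2$. In either case $vm_3\le v/2+\eta_k$, and (6.1) gives $|z'''|\le\eta_k$.

The claim implies $|z'''-z|\le|z|-|z'''|+2\eta_k$. Let $\Pi_n$ denote averaging over the $B_k$. Summing in the order of traversal yields
$$\sum_k\Big|\int_{B_k}\phi_1\Big|\le2\sum_k\eta_k\le2v+2\|a-\Pi_na\|_1\to0 .$$
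Therefore $\int g\phi_1\to0$ for Lipschitz $g$, and by density for all $g\in L^1(\Omega)$.

**Example 6.3** (The Dirichlet Laplacian). Let $\Omega=(0,1)^2$, $V=H_0^1(\Omega)$ and $A=-\Delta$, and let the $f_j$ be constants with $f_1\ne f_2$. Take the uniform square grid of width $h=2^{-n}\le1/8$. Order it so that consecutive cells share an edge, as in the Hilbert curve ordering. The worst-case state error then has exact order $h$, both in $V$ and in $L^2(\Omega)$.

Indeed, for $p\in V$ we have
$$\|p-Pp\|_1\le Ch\|\nabla p\|_1,\qquad h^2|\bar p_{i+1}-\bar p_i|\le h\int_{S_i\cup S_{i+1}}|\nabla p|,\qquad R(p)\le h\|p\|_{L^2}.$$
By (4.1), $\Gamma(p)\le Ch\|p\|_V$, and Theorem 5.1 gives the upper bound.

Conversely, fix $p\in C_c^\infty(\Omega)$ with $p(s)=s_1+s_2$ on $[1/8,7/8]^2$. Every step that starts in $[1/4,3/4]^2$ changes $\bar p_i$ by $\pm h$. Hence $T(p)\ge1/(8h)$ and $Q(p)\ge h/16$. By (4.4), some cellwise constant control with modes $1,2$ has $|\int p\phi_1|\ge h/100$. The lower bound follows from
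$$|f_1-f_2|\,\Big|\int p\phi_1\Big|\le\|\Delta p\|_{L^2}\|x(\phi)\|_{L^2}.$$
The roughly second-order decay seen in [9, Tables 1 and 2] is therefore not uniform over the relaxed controls.

## 7. Conclusion.

The condition $\kappa(S^{(n)})\to0$ identifies exactly the sequences of ordered grids on which SUR converges for all sequences of relaxed controls. For nondegenerate right-hand sides, it also identifies those on which Algorithm 1.1 converges for all continuous objectives. Anisotropic, graded and non-nested grids are all admissible if their resolution tends to zero and their cells are sorted suitably. For fixed relaxed controls, the condition is necessary when the cell volumes are equal, but not in general. We have not characterized this weaker convergence property for unequal volumes.

## REFERENCES

[1] J. J. Benedetto, A. M. Powell, and Ö. Yılmaz, *Sigma-delta (ΣΔ) quantization and finite frames*, IEEE Transactions on Information Theory, 52 (2006), pp. 1990–2005.

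[2] F. Bestehorn, C. Hansknecht, C. Kirches, and P. Manns, *Non-uniform grid refinement for the combinatorial integral approximation*, arXiv:2305.12846, 2023.

[3] P. Dietz and D. Sleator, *Two algorithms for maintaining order in a list*, in Proceedings of the 19th ACM Symposium on Theory of Computing, 1987, pp. 365–372.

[4] L. Few, *The shortest path and the shortest road through n points*, Mathematika, 2 (1955), pp. 141–144.

[5] C. Kirches, F. Lenders, and P. Manns, *Approximation properties and tight bounds for constrained mixed-integer optimal control*, SIAM Journal on Control and Optimization, 58 (2020), pp. 1371–1402.

[6] C. Kirches, P. Manns, and S. Ulbrich, *Compactness and convergence rates in the combinatorial integral approximation decomposition*, Mathematical Programming, 188 (2021), pp. 569–598.

[7] F. Krahmer and A. Lupoli, *Towards digital halftoning on closed manifolds: An error diffusion scheme for the 2D torus based on sigma-delta quantization along the rank-one lattice*, arXiv:2609.17276, 2026.

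[8] P. Manns, *Relaxed multibang regularization for the combinatorial integral approximation*, arXiv:2011.00205, 2020.

[9] P. Manns and C. Kirches, *Multi-dimensional sum-up rounding for elliptic control systems*, Preprint SPP1962-080r, 2020.

[10] S. Sager, *Numerical methods for mixed-integer optimal control problems*, Der andere Verlag, 2005.

[11] S. Sager, H. G. Bock, and M. Diehl, *The integer approximation error in mixed-integer optimal control*, Mathematical Programming, 133 (2012), pp. 1–23.

[12] Y. Wang, *Sigma-delta quantization errors and the traveling salesman problem*, Advances in Computational Mathematics, 28 (2008), pp. 101–118.

[13] J. Yu and M. Anitescu, *Multidimensional sum-up rounding for integer programming in optimal experimental design*, Mathematical Programming, 185 (2021), pp. 37–76.
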